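# The Cost of an Unknown Location under Three-Parameter Generalized Exponential, Gamma and Weibull Models: Information Loss, Deficiency and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The location-parameter-free (LPF) method estimates the scale and shape of a three-parameter lifetime distribution from the $n-1$ differences between the observations and their minimum. This count suggests that the unknown location costs one observation. This article determines the actual cost for the generalized exponential, gamma and Weibull distributions. The Fisher information lost is of order $1$, $\log^2 n$, $n^{2-2/\beta}$, $n/\log n$ or $n$, according as the shape satisfies $\beta<1$, $\beta=1$, $1<\beta<2$, $\beta=2$ or $\beta>2$, and the leading constant is identified in each case. Throughout the non-regular range $\beta<2$, this loss determines the excess mean squared error of the LPF estimator over the maximum likelihood estimator with known location. No estimator can avoid the excess on average over the parameter, so the LPF method is second-order optimal, after a bias adjustment when the loss is bounded. For $1<\beta<2$, the estimator that substitutes the sample minimum for the location is more than twice as far, in mean square, from the known-location estimator. For illustration, an exact calculation shows that a generalized exponential sample of size 40 with $\beta=1$ loses 16.4 observations' worth of information on the shape.

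***Key words:*** non-regular family; location-invariant statistics; loss of information; deficiency; Pitman estimator; second-order efficiency

## 1 Introduction

Skewed lifetime data are commonly described by a gamma, Weibull or generalized exponential (GE) distribution with scale $\alpha>0$, shape $\beta>0$ and location $\gamma\in\mathbb R$. The $\mathrm{GE}(\alpha,\beta,\gamma)$ distribution of Gupta and Kundu (1999) has distribution function
$$\big(1-e^{-(x-\gamma)/\alpha}\big)^\beta,\qquad x>\gamma .$$
In all three models the density behaves like $(x-\gamma)^{\beta-1}$ near its endpoint. The usual regularity conditions therefore fail for $\beta\le2$, and the likelihood is unbounded once $\beta<1$ is allowed.

The LPF method avoids this difficulty by maximizing the likelihood of the differences $X_{(i)}-X_{(1)}$. It was developed by Nagatsuka and Balakrishnan (2012, 2015) for the gamma and Weibull distributions, and by Prajapat, Mitra and Kundu (2024) for the GE distribution. The last authors list among its advantages that it works with $n-1$ observations, while a location-scale-free competitor works with $n-2$. This raises a question that does not seem to have been studied: *how many observations are the $n-1$ differences really worth?*

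First-order theory cannot answer it. Smith (1985) showed that for $\beta\le2$ the scale and shape can be estimated with the same limiting variance as if $\gamma$ were known. He also gave bounds in probability for the distance between his estimators and the known-location estimator. Nagatsuka and Balakrishnan (2021) developed first-order inference from invariant statistics for the generalized Pareto distribution.

The closest second-order work concerns truncated exponential families. For these, Bar-Lev (1984) proved that an unknown truncation point costs nothing at first order, and Akahira (2016) found a bounded second-order loss. There the density has a jump, and the score is smooth at the endpoint. Here the exponent of the singularity is itself being estimated, and its score is logarithmically infinite at the endpoint. The pure location problem, with all other parameters known, was treated by Woodroofe (1972), Port and Stone (1974) and Ibragimov and Has'minskii (1981, Chapters V and VI). Their rates and limiting likelihood ratios enter our constants, and we rederive what we need.

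The first purpose of this study is to compute the information lost by the LPF reduction for every $\beta>0$. The second is to show that, for $\beta<2$, this loss is the deficiency of the LPF estimator in the sense of Hodges and Lehmann (1970), and that it cannot be reduced. The proofs do not use the unimodality or consistency statements of Prajapat et al. (2024).

Section 2 presents the results on information and on estimation. Section 3 gives an exact calculation for the GE distribution, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Information Loss and Properties of the LPF Estimator

Let $X_i=\gamma+Z_i$, $i=1,\dots,n$, with $n\ge3$. The $Z_i$ are i.i.d. with density $f=f_\theta$, where $\theta=(\alpha,\beta)^\top$, from one of the three families with location zero. Their distribution function satisfies $F(x)\sim cx^\beta$ as $x\downarrow0$. Here $c=\alpha^{-\beta}$ for the GE and Weibull families, and $c=\alpha^{-\beta}/\Gamma(\beta+1)$ for the gamma family.

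Put $U=Z_{(1)}$ and $V_i=X_i-X_{(1)}$, and let $V$ be the ordered vector of the $V_i$. The density of $V$ is the LPF likelihood
$$\ell_v(\theta)=n!\int_0^\infty\prod_{i=1}^n f_\theta(u+v_i)\,du ,$$
and the integrand is proportional to the conditional density of $U$ given $V=v$.

Let $s=(s_1,s_2)^\top=\nabla_\theta\log f_\theta$, $S=\sum_i s(Z_i)$ and $I=E\,ss^\top$. Differentiation under the integral gives $\nabla\log\ell_V(\theta)=E[S\mid V]$. Hence, as in Fisher (1925), the information in $V$ is
$$I^V_n=nI-L_n,\qquad L_n=E\,\Sigma_n,\qquad \Sigma_n=\operatorname{Var}(S\mid V).$$
The number of observations lost for inference on the shape is
$$d_n^0=\frac{(L_n)_{22}}{I_{22}}\quad(\alpha\text{ known}),\qquad d_n=n-\frac{(I^{-1})_{22}}{((I_n^V)^{-1})_{22}}\quad(\alpha\text{ unknown}).$$

### 2.1 Loss of Information

We first show that the count $n-1$ is too generous at every sample size.

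**Theorem 2.1.** *For the GE distribution, $\operatorname{Var}(S_2\mid V)>I_{22}=\beta^{-2}$ almost surely. In particular, $d_n^0>1$.*

*Proof.* Put $y_i=e^{-v_i/\alpha}$ and $P(t)=\prod_i(1-ty_i)$. The polynomial $P$ decreases from 1 to 0 on $[0,1]$. Given $V=v$, the variable $t=e^{-U/\alpha}$ has density proportional to $t^{n-1}P(t)^{\beta-1}$, and $S_2=n/\beta+\log P(t)$.

Thus $\tau=-\log P(t)$ has density proportional to $e^{-\beta\tau}\chi(\tau)$, where $\chi=t^{n-1}/|P'(t)|$. Since $|P'(t)|=\sum_jy_j\prod_{i\ne j}(1-ty_i)$ is decreasing, $\chi$ is continuous and strictly increasing, with $\chi(0)=0$. The identity
$$e^{-\beta\tau}\chi(\tau)=\int_0^\tau e^{-\beta(\tau-x)}\,e^{-\beta x}\,d\chi(x)$$
shows that $\tau$ is distributed as an exponential variable of rate $\beta$ plus an independent non-degenerate variable. ∎

To describe the loss for $\beta<2$, let $\xi_1<\xi_2<\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\beta x^{\beta-1}$. For $w>0$ and $h=w-\xi_1$, define
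$$\Lambda(w)=\lim_{M\to\infty}e^{-\beta M^{\beta-1}h}\prod_{\xi_i\le M}\Big(1+\frac h{\xi_i}\Big)^{\beta-1}.$$
For $\beta<1$, define also $T(w)=\sum_i\log(1+h/\xi_i)$. Let $\Pi$ be the random probability measure with density proportional to $\Lambda$, and set
$$r(\beta)=E\operatorname{Var}_\Pi(w),\qquad k(\beta)=E\operatorname{Var}_\Pi(T).$$
These constants are the same for all three families, and $r(\beta)$ is the risk of the Pitman estimator in the limiting location problem.

Finally, let $e_2=(0,1)^\top$. For $\beta>1$ let $a=E\,s'(Z)$, where the prime denotes $d/dx$. For $\beta>2$ let $J=E(f'/f)^2(Z)$. For matrices, $A_n\sim\lambda_nA$ means $A_n/\lambda_n\to A$.

**Theorem 2.2.** *The constants $k(\beta)$ and $r(\beta)$ are well defined, positive and finite, and $r(\beta)\le\operatorname{Var}\xi_1$. For each of the three families,*
$$L_n\sim\begin{cases}k(\beta)\,e_2e_2^\top,&0<\beta<1,\\[2pt] (\log n)^2\,e_2e_2^\top,&\beta=1,\\[2pt] r(\beta)\,c^{-2/\beta}\,n^{2-2/\beta}\,aa^\top,&1<\beta<2,\\[2pt] \dfrac{n}{c\log n}\,aa^\top,&\beta=2,\\[6pt] \dfrac nJ\,aa^\top,&\beta>2.\end{cases}$$

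*Proof.* See Appendix A. ∎

The last line agrees with the classical loss due to a regular nuisance parameter. The first four lines are invisible to first-order theory. The limits are non-zero, because integration by parts gives $a_1=\alpha^{-1}E[Z(f'/f)^2(Z)]>0$.

**Corollary 2.2.1.** *For the GE distribution, $d_n^0$ is asymptotically equal to the following.*

| $\beta<1$ | $\beta=1$ | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|---|
| $\beta^2k(\beta)$ | $\log^2n$ | $\dfrac{\beta^2r(\beta)}{(\beta-1)^2}\,n^{2-2/\beta}$ | $\dfrac{4n}{\log n}$ | $\dfrac{\beta(\beta-2)}{(\beta-1)^2}\,n$ |

*The quantity $d_n$ has the same exact order in every case. For $\beta\le2$,*
$$d_n\sim\frac{(I^{-1}L_nI^{-1})_{22}}{(I^{-1})_{22}}.$$

*Proof.* Take $\alpha=1$. Then $c=1$, $s_2'(x)=1/(e^x-1)$, $a_2=1/(\beta-1)$ and $J=\beta/(\beta-2)$, which gives the table.

For $d_n$, expand $(nI-L_n)^{-1}$ when $\beta\le2$, and use the rank-one inversion formula when $\beta>2$. It remains to check that $(I^{-1}a)_2\neq0$ for $\beta>1$. We have $I_{1j}=E[Zs_j'(Z)]$, and
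$$\frac{s_1'(x)}{s_2'(x)}=e^x-1+(\beta-1)\Big(\frac{x}{1-e^{-x}}-1\Big)$$
is strictly increasing. Chebyshev's covariance inequality for the measure $s_2'f\,dx$ now gives $I_{11}a_2-I_{12}a_1>0$. ∎

**Remark 2.1.** The bounded loss for $\beta<1$ need not be small, since
$$k(\beta)\ge\beta^{-2}+(1-\beta)^{-2}.$$
For example, a GE sample with $\beta=0.75$ and known scale loses at least ten observations in the limit.

To prove the bound, put $P=e^T$. This function is convex and increasing, and $P/P'=1/\sum_i(w+\xi_i-\xi_1)^{-1}$ is concave and increasing. Hence $\chi=(P/P')\circ P^{-1}$ is concave and increasing, with $\chi(0+)=0$ and $\chi(p)/p\to0$ as $p\to\infty$. It is therefore a mixture of the functions $\min(p,y)$, $y>0$. Under $\Pi$, the density of $T$ is proportional to $e^{(\beta-1)\tau}\chi(e^\tau)$. This is a mixture of translates of the density proportional to $\min(e^{\beta\tau},e^{-(1-\beta)\tau})$, whose variance is $\beta^{-2}+(1-\beta)^{-2}$.

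### 2.2 Parameter Estimation

A loss of information need not be reflected in the risk of any estimator. We now show that this one is.

Fix a compact rectangle $\mathcal K\subset(0,\infty)^2$. It plays the role of the cutoff on the shape estimate used by Prajapat et al. (2024). Let $\hat\theta$ be a measurable maximizer of $\ell_V$ over $\mathcal K$. Let $\tilde\theta$ be a measurable maximizer over $\mathcal K$ of the known-location log-likelihood $\mathcal L(t)=\sum_i\log f_t(Z_i)$. Write $x^{\otimes2}=xx^\top$ and
$$D_n=n^{-2}I^{-1}L_nI^{-1}.$$

**Theorem 2.3.** *Let $\theta$ be interior to $\mathcal K$, with $\beta<2$. Then, for each of the three families:*

1. $E(\hat\theta-\theta)^{\otimes2}-E(\tilde\theta-\theta)^{\otimes2}=D_n+o(\operatorname{tr}D_n)$.
2. *Every location-invariant estimator $\delta(V)$ satisfies $E(\delta-\tilde\theta)^{\otimes2}\succeq D_n+o(\operatorname{tr}D_n)$, with a remainder not depending on $\delta$. Equality holds, up to a remainder of this order, for $\delta=\hat\theta$.*

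*Proof.* See Appendix B. ∎

For the GE shape, the first part gives
$$\frac{\mathrm{MSE}(\hat\beta)}{\mathrm{MSE}(\tilde\beta)}=1+(1+o(1))\frac{d_n}n ,$$
which is a deficiency of $d_n$ observations. The second part holds at each $\theta$, with no exceptional set. It separates the LPF estimator from a standard competitor that is also first-order efficient.

**Corollary 2.3.1.** *Let $\check\theta$ maximize $\sum_{i:V_i>0}\log f_t(V_i)$ over $\mathcal K$, as in the two-stage method of Smith (1985). If $\theta$ is interior to $\mathcal K$ and $1<\beta<2$, then*
$$\liminf_{n\to\infty}\frac{E|\check\theta-\tilde\theta|^2}{E|\hat\theta-\tilde\theta|^2}\ge\frac{\Gamma(1+2/\beta)}{r(\beta)}>2 .$$

*Proof.* See Appendix B. ∎

The next theorem allows all estimators, whether invariant or not. Let $\pi$ be a $C^1$ prior density for $\theta$ with $\int|\nabla\pi|^2/\pi<\infty$. Assume that its support is a compact subset of $\{\beta<2\}$ in the interior of $\mathcal K$. For $\lambda\in\mathbb R^2$, let $\mathcal B_n$ be the Bayes risk for $\lambda^\top\theta$ under squared error when $\gamma$ is known. Its counterpart for unknown $\gamma$ is
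$$\mathcal B_n^*=\inf_\delta\sup_{\gamma\in\mathbb R}\int E_{\theta,\gamma}\big(\delta(X_1,\dots,X_n)-\lambda^\top\theta\big)^2\pi(\theta)\,d\theta .$$

**Theorem 2.4.** *Put $\varepsilon_n=\int\operatorname{tr}D_n(\theta)\,\pi(\theta)\,d\theta$. Then*
$$\mathcal B_n^*-\mathcal B_n=\int\lambda^\top D_n(\theta)\lambda\;\pi(\theta)\,d\theta+o(\varepsilon_n).$$
*The value $\mathcal B_n^*$ is attained up to $o(\varepsilon_n)$ by a bias-adjusted LPF estimator $\lambda^\top\{\hat\theta+g_n(\hat\theta)/n\}$. If $\pi(\beta>1)>0$, it is attained up to $o(\varepsilon_n)$ by $\lambda^\top\hat\theta$ itself.*

*Proof.* See Appendix C. ∎

## 3 Illustrative Example

Prajapat et al. (2024) fit the GE model to the lifetimes of 40 electrical components and obtain a shape estimate of 1.08. At the nearby value $\beta=1$, the loss can be found exactly.

Take $\alpha=\beta=1$ and let $H_n=\sum_{j\le n}1/j$. Then $I_{11}=I_{22}=1$ and $I_{12}=\pi^2/6-1$. The minimum $U$ is exponential with rate $n$. It is independent of the $n-1$ non-zero differences, which form a standard exponential sample. Up to constants, the two components of $E[S\mid V]$ are therefore sums of $n-1$ independent copies of
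$$-\log y\qquad\text{and}\qquad-\sum_{j\ge1}\frac{n\,y^j}{j(n+j)},$$
with $y$ uniform on $(0,1)$. Put $g_l(y)=\sum_{j\ge1}y^j/(j+l)$. Taking covariances term by term gives
$$(I_n^V)_{11}=n-1,\qquad (I_n^V)_{12}=nI_{12}-\frac{n(H_n-1)}{n-1},\qquad (I_n^V)_{22}=\frac{n^2}{n-1}\int_0^1(g_1-g_n)^2dy .$$

To evaluate the integral, note that $yg_l'+lg_l=y/(1-y)$, and that $g_l=-\log(1-y)-H_l+O((1-y)|\log(1-y)|)$ as $y\uparrow1$. Integrating $(yg_lg_j)'$ shows that
$$(l+j-1)\int_0^1g_lg_j\,dy=\omega_l+\omega_j-H_lH_j$$
for certain constants $\omega_l$. Setting $j=0$ identifies them as $\omega_0=-1$, $\omega_1=1$ and
$$\omega_n=\frac{\pi^2}6+\frac1n+\sum_{p=1}^{n-2}\frac{H_p}p,\qquad n\ge2 .$$
Consequently,
$$d_n^0=n-\frac{n^2}{n-1}\Big\{1-\frac{2(\omega_n+1-H_n)}n+\frac{2\omega_n-H_n^2}{2n-1}\Big\}=(H_n-1)^2+\frac{\pi^2}4+o(1).$$

**Table 1.** Observations lost for inference on the GE shape at $\beta=1$.

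| $n$ | 20 | 40 | 100 | 200 |
|---|---|---|---|---|
| Scale known, $d_n^0$ | 9.3 | 13.3 | 20.1 | 26.3 |
| Scale unknown, $d_n$ | 11.0 | 16.4 | 26.0 | 35.1 |

Thus the 39 differences from a sample of 40 carry as much information on the shape as 23.6 observations with known location. The limiting relative efficiency equals one, but it is a poor guide at these sample sizes.

## 4 Summary

We have determined the information that the LPF reduction discards in the GE, gamma and Weibull models. The loss is bounded only for $\beta<1$. It is unbounded but of smaller order than $n$ for $1\le\beta\le2$, and proportional to $n$ for $\beta>2$. For $\beta<2$ it determines the excess risk of the LPF estimator, and it is the unavoidable price of not knowing the location.

The risk theorems concern maximization over a compact set and do not cover the boundary value $\beta=2$, where only the information loss is established. The constants $k(\beta)$ and $r(\beta)$ are expressed as Poisson expectations, and we do not have closed forms for them in general.

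## Appendix A. Proof of Theorem 2.2

In each family, $Z$ has all positive moments and $f(x)\sim c\beta x^{\beta-1}$ as $x\downarrow0$. The function $\phi=f'/f$ satisfies $x\phi(x)\to\beta-1$ as $x\downarrow0$ and, for some $m\geq0$,
$$|\phi(x)|\le C(x^{-1}+x^m),\qquad|\phi'(x)|\le C(x^{-2}+x^m).$$
Consider any $C^1$ function $q$ with
$$|q'(x)|\le C(x^{-1}+x^m),\qquad xq'(x)\to\kappa\quad(x\downarrow0).\tag{A.1}$$
This includes $q=\lambda^\top s$, for which $\kappa=\lambda_2$. Put $Q=\sum_iq(Z_i)$ and $L_n(q)=E\operatorname{Var}(Q\mid V)$. It suffices to find the asymptotics of $L_n(q)$.

Let $U'$ be a conditionally independent copy of $U$ given $V$. Put $H=U'-U$ and $Z_i'=Z_i+H$. Up to labelling, $Z'$ is again an i.i.d. sample from $f$, and the pair $(Z,Z')$ is exchangeable. With $\Delta Q=Q(Z')-Q(Z)$,
$$L_n(q)=\tfrac12E(\Delta Q)^2,\qquad\sigma_n^2:=E\operatorname{Var}(U\mid V)=\tfrac12EH^2 .$$
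Define
$$b_n=\begin{cases}(cn)^{-1/\beta},&\beta<2,\\(cn\log n)^{-1/2},&\beta=2,\\(nJ)^{-1/2},&\beta>2,\end{cases}\qquad\rho_n=\begin{cases}1,&\beta<1,\\\log n,&\beta=1,\\nb_n,&\beta>1.\end{cases}$$

### A.1 Moment bounds

**Lemma A.1.** *For every $p$, $\|H\|_p=O(b_n)$ and $\|\Delta Q\|_p=O(\rho_n)$.*

*Proof.* For $\beta<2$, use $|H|\le U+U'$ and $P(U>x)=(1-F(x))^n$. For $\beta>2$, note that $H$ is the difference of the two sample means.

For $\beta=2$, put $\psi(x)=1/(x+n^{-1/2})$, $\Psi=\sum\psi(Z_i)$ and $B=\sum\psi(Z_i)^2$. Then
$$\Psi(Z)-\Psi(Z')=HB^*,\tag{A.2}$$
where $B^*=\sum\psi(Z_i)\psi(Z_i')$ lies between $B(Z)$ and $B(Z')$. We have $E\psi=O(1)$, $E\psi^2\sim c\log n$, and $E\psi^p=O(n^{p/2-1})$ for $p>2$. Rosenthal's inequality gives $\|\Psi-E\Psi\|_p=O(1/b_n)$.

Also $B\ge\sum(Z_i+n^{-1/8})^{-2}$. By Hoeffding's inequality, $B\ge c_1n\log n$ outside an event of probability at most $e^{-c_2\sqrt n}$. On the exceptional event use $\|H\|_{2p}=O(1)$. This proves the first bound.

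For the second, we may assume $H>0$ by exchangeability. Condition (A.1) and the concavity of the logarithm give
$$|\Delta Q|\le C\Big(1+\frac H{b_n}\Big)\Big\{\sum_iY_i+b_n\sum_i(Z_i')^m\Big\},\qquad Y_i=\log\Big(1+\frac{b_n}{Z_i}\Big).$$
Direct integration shows that $nEY_1=O(\rho_n)$, and that $nEY_1^p=O(nb_n^\beta)=O(1)$ for $p>\beta$. Moreover $nb_n=O(\rho_n)$. The inequalities of Rosenthal and Hölder finish the proof. ∎

### A.2 Linearization for $\beta\ge1$

Put $\bar a=Eq'(Z)$ if $\beta>1$, and $\bar a=\kappa$ if $\beta=1$. We claim that
$$\Delta Q/\rho_n-\bar a\,H/b_n\to0\quad\text{in every }L^p.\tag{A.3}$$
By Lemma A.1, convergence in probability suffices.

Let $\beta>1$. The ratio $\Delta Q/(nH)$ is the average of $n^{-1}\sum q'(Z_i+h)$ over $h$ between $0$ and $H$. Split $q'$ into a continuous part with compact support in $(0,\infty)$ and a remainder bounded by $C(x^{-1}1_{x\le\epsilon}+x^m1_{x\ge1/\epsilon})$. The average of the first part converges to its expectation, since $H\to0$. By monotonicity, the average of the remainder is at most the sum of the sample means of its bound over $Z$ and over $Z'$. These have expectations tending to zero with $\epsilon$.

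Let $\beta=1$. Then $|q'(x)-\kappa/x|\le\epsilon/x+C_\epsilon(1+x^m)$, so it suffices to treat $q=\log$. In that case $\Delta Q/H$ lies between $\sum1/Z_i$ and $\sum1/Z_i'$. Both sums are $cn\log n\,(1+o_P(1))$, by the weak law for variables with tail $c/y$. This proves (A.3).

It follows that
$$\frac{\operatorname{Var}(Q\mid V)}{\rho_n^2}-\bar a^2\,\frac{\operatorname{Var}(U\mid V)}{b_n^2}\to0\quad\text{in }L^1.\tag{A.4}$$

### A.3 The case $\beta\ge2$

By (A.4), we need only show that $\sigma_n\sim b_n$. Put $\Phi=\sum\phi(Z_i)$. The product $\prod f(u+v_i)$ vanishes at $u=0$ and at $u=\infty$, so $E[\Phi\mid V]=0$.

If $\beta>2$, this gives $L_n(\phi)=nJ$. Choose a smooth compactly supported $q$ within $\epsilon$ of $\phi$ in $L^2(f)$. The map $q\mapsto L_n(q)^{1/2}$ is a seminorm bounded by $\sqrt n\,\|q\|_{L^2(f)}$, so
$$\big|L_n(q)^{1/2}-\sqrt{nJ}\big|\le\epsilon\sqrt n .$$
By (A.4), $L_n(q)^{1/2}=n\sigma_n|Eq'|+o(\sqrt n)$, and $Eq'=-Eq\phi=-J+O(\epsilon)$. Letting $\epsilon\to0$ gives $\sigma_n\sim b_n$.

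If $\beta=2$, split $\psi-\phi$ at $x=n^{-1/2}$. The lower piece has $L^1(f)$ norm $O(n^{-1/2})$. The upper piece has squared $L^2(f)$ norm $o(\log n)$. Hence $b_nE[\Psi-E\Psi\mid V]\to0$ in $L^1$. This variable is bounded in $L^4$, so the convergence also holds in $L^2$. Therefore
$$L_n(\psi)\sim\operatorname{Var}\Psi\sim b_n^{-2}.$$
Since $EB\sim b_n^{-2}$ and $\operatorname{Var}B=O(n^2)$, we have $b_n^2B^*\to1$ in probability. Both $H/b_n$ and $b_nHB^*$ are bounded in $L^4$. Thus (A.2) gives $\sigma_n^2/b_n^2\sim b_n^2L_n(\psi)\to1$.

### A.4 The case $\beta<2$

The limit defining $\Lambda$ exists almost surely and locally uniformly. Indeed, $\sum\xi_i^{-2}<\infty$, and $(\beta-1)\sum_{1<\xi_i\le M}\xi_i^{-1}-\beta M^{\beta-1}$ is an $L^2$-bounded martingale in $M\ge1$. For $\beta<1$, the series $T$ converges because $\sum\xi_i^{-1}<\infty$.

Realize the order statistics by $F(Z_{(i)})=\xi_i^\beta/\xi_{n+1}^\beta$. Then $Z_{(i)}/b_n\to\xi_i$ almost surely for each $i$. With $h_n=w-U/b_n$, the conditional law $\Pi_n$ of $U'/b_n$ has density proportional to
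$$\Lambda_n(w)=\prod_i\frac{f(Z_i+b_nh_n)}{f(Z_i)} .$$

Restrict attention to $w\in A_K=[1/K,K]$ and $U\le Kb_n$, and take $M>2K$. The product over $Z_i\le Mb_n$ converges uniformly to $\prod_{\xi_i\le M}(1+h/\xi_i)^{\beta-1}$. The logarithm of the remaining product is
$$h_nb_n\sum_{Z_i>Mb_n}\phi(Z_i)+O\Big(K^2b_n^2\sum_{Z_i>Mb_n}(Z_i^{-2}+Z_i^m)\Big).$$
The coefficient of $h_n$ has mean $-nb_nf(Mb_n)\to-\beta M^{\beta-1}$ and variance at most $CM^{\beta-2}+o(1)$. The error term has mean at most $CK^2M^{\beta-2}+o(1)$. Letting $n$, and then $M$, tend to infinity shows that $\Lambda_n\to\Lambda$ in probability, uniformly on each $A_K$.

For $\beta<1$, the same splitting gives
$$G_n(w):=\sum_i\{q(Z_i+b_nh_n)-q(Z_i)\}\to\kappa T(w)$$
in the same sense. Here the terms with $Z_i>Mb_n$ contribute at most $CKM^{\beta-1}+o(1)$ in mean.

Next, $E\,\Pi_n(A_K^c)=P(U/b_n\notin A_K)\to\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$. For $K'>K$ it follows that
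$$E\Big[\int_{A_K}\Lambda\Big/\int_{A_{K'}}\Lambda\Big]\ge1-\epsilon_K .$$
Hence $\int_0^\infty\Lambda<\infty$ almost surely, and $\Pi_n\to\Pi$ in total variation, in probability.

The quantities $E\int w^4d\Pi_n$ and, for $\beta<1$, $E\int G_n^4d\Pi_n$ are bounded, by Lemma A.1 and its proof. By Fatou's lemma the corresponding limiting moments are finite. The contributions of $A_K^c$ to the first two moments are therefore uniformly small, and in $L^1$,
$$\frac{\operatorname{Var}(U\mid V)}{b_n^2}\to\operatorname{Var}_\Pi(w),\qquad\operatorname{Var}(Q\mid V)\to\kappa^2\operatorname{Var}_\Pi(T)\quad(\text{the latter for }\beta<1).\tag{A.5}$$

Both $r(\beta)$ and $k(\beta)$ are positive, because $\Pi$ has a density and $T$ is strictly increasing. The inequality $\sigma_n^2\le\operatorname{Var}U$ gives $r(\beta)\le\operatorname{Var}\xi_1$. At $\beta=1$ we have $\Lambda=e^{-h}$, so $r(1)=1$. Together, (A.4) and (A.5) complete the proof of Theorem 2.2. ∎

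The following consequence is needed in Appendix B.

**Lemma A.2.** *For $\beta<2$, $E[\Sigma_nI^{-1}SS^\top]/n=L_n+o(\rho_n^2)$.*

*Proof.* Let $g$ be continuous with support in $[0,M]$. By the Cauchy–Schwarz inequality,
$$nE\Big[\big|e^{ig(Z/b_n)}-1\big|\,\big|e^{i\lambda^\top s(Z)/\sqrt n}-1\big|\Big]\le2|\lambda|\sqrt n\,E\big[|s(Z)|;\,Z\le Mb_n\big]\to0 .$$
Thus the joint characteristic function of $\sum g(Z_i/b_n)$ and $S/\sqrt n$ factorizes in the limit. It follows that $S/\sqrt n$ is asymptotically $N(0,I)$ and independent of $(\xi_i)$.

By (A.4) and (A.5), $\Sigma_n/\rho_n^2$ converges in probability to a function of $(\xi_i)$. Both $\Sigma_n/\rho_n^2$ and $S/\sqrt n$ are bounded in every $L^p$, so the expectations converge. ∎

## Appendix B. Proofs of Theorem 2.3 and Corollary 2.3.1

Let $\mathcal K_0$ be a compact subset of the interior of $\mathcal K$, with largest shape value $\beta^*<2$. Put $\varrho=\max(1,n^{1-1/\beta^*})$, so that $\varrho\le n^{1/2-\eta}$ for some $\eta>0$.

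An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $\theta\in\mathcal K_0$. Following Erdős, Knowles and Yau (2013), we write $Y\prec y_n$, or $Y=O_\prec(y_n)$, if $|Y|\le n^\epsilon y_n$ w.o.p. for every $\epsilon>0$. All variables of which we take expectations have $L^p$ norms bounded by a fixed power of $n$. For such variables, $\prec$ implies the corresponding $L^p$ bounds and is preserved by conditional expectation.

Write $S(t,u)=\sum s_t(V_i+u)$ and $S(t)=S(t,U)$, and use dots for derivatives in $t$. Let $\langle\cdot\rangle_t$ denote integration over $u$ with respect to the conditional law of $U$ given $V$ under the parameter $t$.

For $t\in\mathcal K$, the $t$-derivatives of $\log f_t(x)$ of orders one to four satisfy the bound in (A.1) uniformly. Put $\mu(x)=\log x+x^{m+1}$ and
$$W(z)=\sum_i\big(1+|\log z_i|+z_i^{m+1}\big),\qquad\Omega(u)=\Big|\sum_i\{\mu(V_i+u)-\mu(Z_i)\}\Big| .$$
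Then $S(t)$ and its first three derivatives are bounded by $CW(Z)\prec n$. They change by at most $C\Omega(u)$ when $U$ is replaced by $u$.

### B.1 Localization

**Lemma B.1.** *We have $\hat\theta-\theta\prec n^{-1/2}$ and $\tilde\theta-\theta\prec n^{-1/2}$. For every $j$, $\sup_t\langle\Omega^j\rangle_t\prec\varrho^j$, where $t$ ranges over the segment from $\theta$ to $\hat\theta$.*

*Proof.* Let $B\subset\mathcal K$ be a rectangle with sides at least $c_1/n$. Every smooth function $g$ satisfies
$$\sup_B|g|\le Cn^2\int_B\big(|g|+|\partial_1g|+|\partial_2g|+|\partial_1\partial_2g|\big).$$
Apply this to $g(t)=\prod f_t(z_i)$ and use the Cauchy–Schwarz inequality. For every event $\mathcal A$ we obtain
$$\int_{\mathcal A}\sup_{t\in B}\prod_if_t(z_i)\,W(z)^j\,dz\le C_jn^{j+4}\sup_{t\in B}P_t(\mathcal A)^{1/2}.\tag{B.1}$$

*The estimators.* There are a statistic $Y_n(V)$ and a map $y$ on $\mathcal K$ such that $|y(t)-y(t')|\ge c_1|t-t'|$, and $Y_n-y(t)\prec n^{-1/2}$ under $P_t$, uniformly in $t\in\mathcal K$. They are chosen as follows.

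- For the gamma family, take the second and third central moments. Their population values are $\alpha^2\beta$ and $2\alpha^3\beta$.
- For the Weibull family, take the two gaps between the quantiles of levels $1-e^{-1}$, $1-e^{-2}$ and $1-e^{-4}$. The first gap is $\alpha(2^{1/\beta}-1)$, and their ratio is $2^{1/\beta}$.
- For the GE family, use the levels $1/16$, $1/4$ and $1/2$. The gaps are $\alpha\log(1+z^2)$ and $\alpha\log(1+z)$, with $z=2^{-1/\beta}$. The logarithmic derivative of their ratio is $\{2\nu(z^2)-\nu(z)\}/z$. This is positive, since $\nu(x)=x/\{(1+x)\log(1+x)\}$ lies in $(1/2,1)$ for $0<x<1$.

The event $\mathcal A=\{|Y_n-y(\theta)|\le n^{(\epsilon-1)/2}\}$ holds w.o.p. Divide $\mathcal K$ into $O(n^2)$ cells with sides of order $1/n$. Consider a cell $B$ containing a point at distance at least $n^{\epsilon-1/2}$ from $\theta$. For such a cell, the right side of (B.1) is smaller than every power of $n$. With $j=0$, its left side bounds both
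$$E_\theta\Big[1_{\mathcal A}\sup_{t\in B}\frac{\ell_V(t)}{\ell_V(\theta)}\Big]\qquad\text{and}\qquad E_\theta\Big[1_{\mathcal A}\sup_{t\in B}e^{\mathcal L(t)-\mathcal L(\theta)}\Big].$$
Markov's inequality and a union bound prove the first two assertions.

*The conditional moments.* Fix a small $\epsilon>0$, and let $B$ be the square centred at $\theta$ with half-side $n^{\epsilon-1/2}$. Put $\tau_1=\exp(-n^{3\epsilon})$, $\tau_2=n^{(3\epsilon-1)/\beta}$ and $\mathcal A=\{U\notin[\tau_1,\tau_2]\}$. Then $P_t(\mathcal A)\le C\exp(-c_1n^{3\epsilon})$ for $t\in B$. By (B.1) and Markov's inequality, w.o.p.
$$\sup_{t\in B}\frac{\ell_V(t)}{\ell_V(\theta)}\big\langle1_{u\notin[\tau_1,\tau_2]}W(V+u)^j\big\rangle_t\le\exp(-c_2n^{3\epsilon}).$$
On the other hand, Jensen's inequality and a Taylor expansion give
$$\sup_{t\in B}\log\frac{\ell_V(\theta)}{\ell_V(t)}\le E_\theta\Big[\sup_{t\in B}|\mathcal L(t)-\mathcal L(\theta)|\;\Big|\;V\Big]\prec n^{2\epsilon}.$$
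Since $\Omega(u)\le W(V+u)+W(Z)$, the values $u\notin[\tau_1,\tau_2]$ contribute negligibly to $\langle\Omega^j\rangle_t$.

Suppose now that $u$ and $U$ both lie in $[\tau_1,\tau_2]$. An observation with $Z_i\le2\tau_2$ contributes at most $n^{3\epsilon}$ to the logarithmic part of $\Omega(u)$. Any other observation has $V_i\ge Z_i/2$ and contributes at most $2\tau_2/Z_i$. Hence
$$\Omega(u)\le2n^{3\epsilon}\sum_i\min(1,\tau_2/Z_i)+C\tau_2\sum_i(1+Z_i)^m .$$
We have $E\min(1,\tau_2/Z)\le C\max(\tau_2^\beta,\tau_2)\log n$. By Rosenthal's inequality, the last bound is therefore $O_\prec(n^{C\epsilon}\varrho)$. As $\epsilon$ is arbitrary and $\hat\theta\in B$ w.o.p., the lemma follows. ∎

### B.2 Expansions

Put $x=\hat\theta-\theta$ and $\Delta=\tilde\theta-\hat\theta$. Let $R(t)=S(t)-\langle S(t,\cdot)\rangle_t$ and $R=R(\theta)$. Then $E[R\mid V]=0$ and $ER^{\otimes2}=L_n$.

Differentiating $\langle\cdot\rangle_t$ produces a conditional covariance with $S(t,\cdot)$. Lemma B.1 therefore gives $R(t)\prec\varrho$ and $\dot R(t)\prec\varrho^2$ on the segment from $\theta$ to $\hat\theta$. Both maximizers are interior w.o.p., so that
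$$S(\tilde\theta)=0,\qquad S(\hat\theta)=R(\hat\theta)=R+O_\prec(\varrho^2n^{-1/2}).$$
On the triangle with vertices $\theta,\hat\theta,\tilde\theta$ we have $-\dot S(t)=nI+O_\prec(n^{1/2})$. Consequently,
$$\Delta=(nI)^{-1}R+O_\prec(\varrho^2n^{-3/2}),\qquad x=(nI)^{-1}S+O_\prec(\varrho/n).\tag{B.2}$$

We also need $E[\Delta\mid V]$ to higher accuracy. The matrix $A=-\langle\dot S(\hat\theta,\cdot)\rangle_\theta$ is a function of $V$. It satisfies $A+\dot S(\hat\theta)\prec\varrho$, and so $A=nI+O_\prec(n^{1/2})$. Expanding $S(\tilde\theta)=0$ about $\hat\theta$ gives $A\Delta=S(\hat\theta)+O_\prec(\varrho^2/n)$. Conditioning on $V$,
$$A\,E[\Delta\mid V]=\langle S(\hat\theta,\cdot)\rangle_\theta+O_\prec(\varrho^2/n).$$
The map $t\mapsto\langle S(\hat\theta,\cdot)\rangle_t$ vanishes at $\hat\theta$ w.o.p. Its derivative at $\theta$ is $\Sigma_n+O_\prec(\varrho^2n^{-1/2})$. Its second derivative is the sum of a conditional covariance and a third conditional cumulant, and is $O_\prec(\varrho^3)$ on the segment. Hence
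$$E[\Delta\mid V]=-(nI)^{-1}\Sigma_nx+O_\prec(\varrho^3n^{-2}).\tag{B.3}$$

### B.3 Proof of Theorem 2.3

Take $\mathcal K_0=\{\theta\}$. By Theorem 2.2, $n^{\epsilon-5/2}\varrho^3=o(\operatorname{tr}D_n)$ for small $\epsilon$. Thus (B.2) shows that both $E\Delta^{\otimes2}$ and $E\operatorname{Var}(\Delta\mid V)$ equal $D_n+o(\operatorname{tr}D_n)$. Part 2 follows, because
$$E(\delta(V)-\tilde\theta)^{\otimes2}\succeq E\operatorname{Var}(\tilde\theta\mid V)=E\operatorname{Var}(\Delta\mid V).$$

Since $x$ is a function of $V$, relations (B.2) and (B.3) and Lemma A.2 give
$$E[\Delta x^\top]=-n^{-3}I^{-1}E[\Sigma_nI^{-1}SS^\top]I^{-1}+o(\operatorname{tr}D_n)=-D_n+o(\operatorname{tr}D_n).$$
Therefore $E(x+\Delta)^{\otimes2}=Ex^{\otimes2}+D_n-2D_n+o(\operatorname{tr}D_n)$. This is part 1. ∎

### B.4 Proof of Corollary 2.3.1

Let $\check{\mathcal L}$ be the criterion that defines $\check\theta$, and compare it with $\mathcal L$ term by term. There are $O_P(1)$ observations with $Z_i\le2U$. By the Poisson limit, they contribute $O_P(\log n)=o_P(nb_n)$ to the difference. For all other observations $Z_i/2\le V_i\le Z_i$, so the relevant $x$-derivatives are dominated by the integrable quantity $C(Z_i^{-1}+Z_i^m)$.

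Thus $\check{\mathcal L}-\mathcal L$ and its first two derivatives are $O_P(nb_n)=o_P(n)$, uniformly on $\mathcal K$. The law of large numbers, with this domination, also gives
$$\nabla\check{\mathcal L}(\theta)-S=-nUa+o_P(nb_n).$$
It follows that $\check\theta$ is consistent, and a Taylor expansion about $\tilde\theta$ yields
$$\check\theta-\tilde\theta=-UI^{-1}a+o_P(b_n).$$
By Fatou's lemma, $\liminf E|\check\theta-\tilde\theta|^2/b_n^2\ge|I^{-1}a|^2E\xi_1^2$. Theorems 2.2 and 2.3 give $E|\hat\theta-\tilde\theta|^2/b_n^2\to|I^{-1}a|^2r(\beta)$.

Finally, $E\xi_1^2=\Gamma(1+2/\beta)$ and $r(\beta)\le\operatorname{Var}\xi_1<\frac12E\xi_1^2$. The last inequality holds because a Weibull variable with shape greater than one has coefficient of variation less than one. ∎

## Appendix C. Proof of Theorem 2.4

Take $\mathcal K_0=\operatorname{supp}\pi$. Expectations now also average over $\theta\sim\pi$. Theorem 2.2 and Fatou's lemma give $\liminf n^2\varepsilon_n>0$. They also give $n^2\varepsilon_n\ge n^{-\epsilon}\varrho^2$ for every $\epsilon>0$ and all large $n$. If $\pi(\beta>1)>0$, then $n^2\varepsilon_n\to\infty$.

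**Reduction to invariant estimators.** We may assume that $\delta$ is bounded and symmetric, and hence a function of $(V,X_{(1)})$. Draw $\gamma$ uniformly from $[-M,M]$. The law of $(\theta,V,X_{(1)})$ is within total variation distance $EU/(2M)$ of the law of $(\theta,V,\gamma)$, whose last coordinate is independent of the others. Letting $M\to\infty$ shows that $\mathcal B_n^*$ is the infimum of the risk over functions of $V$. With $\theta^\pi=E[\theta\mid Z]$, orthogonality gives
$$\mathcal B_n^*-\mathcal B_n=\inf_{\delta(V)}E(\delta-\lambda^\top\theta^\pi)^2.\tag{C.1}$$

**The known-location Bayes estimator.** We show that $n(\theta^\pi-\tilde\theta)$ converges in $L^2$ to a function of $\theta$. Put $y=\theta-\tilde\theta$ and $N(t)=E_t\ddot s_t(Z)$. A Taylor expansion gives
$$S(\theta)=\dot S(\tilde\theta)y+\tfrac n2N(\tilde\theta)[y,y]+O_\prec(n^{-1/2})=-nI(\tilde\theta)y+O_\prec(1).$$
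Integration by parts in the posterior gives
$$E[S(\theta)+\nabla\log\pi\mid Z]=0,\qquad E[(S(\theta)+\nabla\log\pi)y^\top\mid Z]=-\mathrm{Id}.$$
The variable $y$ is bounded and tends to zero in probability, and $\nabla\log\pi\in L^2$. The second identity therefore yields $nE[yy^\top\mid Z]-I(\tilde\theta)^{-1}\to0$ in $L^2$.

Also, $E[\nabla\log\pi\mid Z]\to\nabla\log\pi(\theta)$ in $L^2$. To see this, approximate $\nabla\log\pi$ by bounded continuous functions and use the consistency of $\tilde\theta$. Substituting these limits into the first identity, and using $-\dot S(\tilde\theta)=nI+O_\prec(n^{1/2})$, we obtain
$$n(\theta^\pi-\tilde\theta)\to g(\theta):=I^{-1}\Big\{\nabla\log\pi+\tfrac12\sum_{j,l}(I^{-1})_{jl}N_{jl}\Big\}\quad\text{in }L^2,$$
where $N_{jl}=E_\theta\,\partial_j\partial_ls_\theta(Z)$.

**Conclusion.** Combining this with (B.2),
$$\theta^\pi=\hat\theta+\frac{g(\theta)}n+(nI)^{-1}R+o_{L^2}(\sqrt{\varepsilon_n}).$$
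Since $E[R\mid V,\theta]=0$, every $\delta(V)$ satisfies
$$\|\delta-\lambda^\top\theta^\pi\|_2=\Big\{\big\|\delta-\lambda^\top(\hat\theta+g(\theta)/n)\big\|_2^2+\int\lambda^\top D_n\lambda\,\pi\,d\theta\Big\}^{1/2}+o(\sqrt{\varepsilon_n}),$$
with a remainder that is uniform in $\delta$. In view of (C.1), this proves the lower bound.

For the upper bound, approximate $g$ in $L^2(\pi)$ by bounded continuous functions and use the consistency of $\hat\theta$. A diagonal argument produces functions $g_n$ with $g_n(\hat\theta)\to g(\theta)$ in $L^2$. For $\delta=\lambda^\top\{\hat\theta+g_n(\hat\theta)/n\}$, the first term in braces is $o(n^{-2})=o(\varepsilon_n)$. For $\delta=\lambda^\top\hat\theta$ it is $O(n^{-2})$, which is $o(\varepsilon_n)$ whenever $\pi(\beta>1)>0$. ∎
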